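\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\K}{\mathbb{K}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\rd}{\operatorname{rd}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\comb}{\mathit{comb}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\Lin}{L_{\mathrm{in}}}
\newcommand{\Lout}{L_{\mathrm{out}}}

\title{Verifying Floating-Point Graph Neural Networks is\\
coNEXPTIME-complete, Already for Two Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
S\"alzer, Schwarzentruber and Troquard showed that the linear-constrained
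validity problem (LVP) for quantized Graph Neural Networks (GNNs) is
PSPACE-complete. Their lower bound needs an unbounded number of layers, and
their algorithm adds messages in the order in which the successors are listed.
For this summation, we prove PSPACE-hardness with two layers in every fixed
saturating format. We then study the standard permutation-invariant summation,
which adds numbers in increasing order. With floating-point numbers, the default
rounding mode and the bit width given in unary, we show that LVP is
coNEXPTIME-complete. Hardness holds for one fixed two-layer architecture without
global readout. The tie-breaking rule is responsible: for the same IEEE-style
formats and any of the other four IEEE rounding modes, LVP is PSPACE-complete,
and coNP-complete for every fixed number of layers.
\end{abstract}

\section{Introduction}

A Graph Neural Network (GNN) updates the state of each node by adding up
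messages from its successors and passing the result to a feedforward network.
Deployed GNNs are \emph{quantized}: they compute with a fixed number of bits. A
guarantee about such a network has to take rounding and overflow into account.
These effects matter in the aggregation, because a rounded sum may reveal
something that the exact sum does not.

\begin{example}\label{ex:intro}
Take floating-point numbers with $8$ significant bits, rounded to nearest with
ties to even. Two nodes each receive $128$ messages equal to $2$. The first also
receives $6,9,10,13,14,17$, and the second $10,10,10,13,13,13$. Both exact sums
are $325$. Adding in increasing order, the first node obtains $328$ and the
second $324$. The rounding error has detected that the last six messages of the
first node alternate between even and odd. If ties are rounded away from zero,
both nodes obtain $328$.
\end{example}

S\"alzer, Schwarzentruber and Troquard~\cite{SST} introduced the
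\emph{linear-constrained validity problem} (LVP) for quantized GNNs and proved
it PSPACE-complete, with the bit width given in unary. Adding global readout
makes verification coNEXPTIME-complete~\cite{CSST}. These are the bounds
reported in the recent survey~\cite{KL}, and they leave two questions about GNNs
without readout.

First, the hard instances of~\cite{SST} have unboundedly many layers, whereas
GNNs in use have few. Second, quantized addition is not associative, so the
order of summation has to be specified. The algorithm of~\cite{SST} adds all
coordinates along one list of the successors. We call this \emph{listed
summation}. Its result is not a function of the multiset of messages. The
standard way to make it one is to add the numbers of each coordinate in
increasing order~\cite{AHKL,KL}. We call this \emph{sorted summation}. Different
coordinates then visit the successors in different orders, and the algorithm no
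longer applies.

We determine the complexity for both summations and for every number of layers
(Theorem~\ref{th:main}). The main points are the following.
\begin{itemize}
\item For listed summation, LVP is PSPACE-hard with two layers in every fixed
saturating format, for instance $\{-2,\dots,2\}$
(Section~\ref{sec:listed}). With one layer it is in coNP.
\item For sorted summation of floating-point numbers with ties to even, we raise
the lower bound from PSPACE to coNEXPTIME, and this is tight. One fixed
two-layer architecture suffices (Section~\ref{sec:even}). If the exponent field
is long, two layers give the same bound in every IEEE rounding mode
(Section~\ref{sec:wide}).
\item We extend the PSPACE upper bound to sorted summation for fixed-point
numbers, for any single format, and for floating-point numbers with short
exponents under the other four rounding modes. In these cases the complexity
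drops to coNP when the number of layers is fixed (Section~\ref{sec:tame}).
\end{itemize}

\section{Fundamentals}

\paragraph{Fixed-width Arithmetic}
A \emph{format} is a set $\K$ of one of two kinds. A \emph{fixed-point} format
is $\{k\eta : k\in\Z,\ |k|\le h\}$, where $h$ and $1/\eta$ are positive integers
and $h\eta\ge2$. The \emph{floating-point} format with precision $p\ge2$ and
maximal exponent $e\ge1$ is
\[
\{k2^j : k,j\in\Z,\ |k|<2^p,\ 2-e-p\le j\le e-p+1\}.
\]
In both cases $\Omega$ denotes the largest element and $\eta$ the smallest
positive one. All elements are multiples of $\eta$, and $0,\pm1,\pm2\in\K$.

The function $\rd:\mathbb{R}\to\K$ clamps its argument to $[-\Omega,\Omega]$ and
then rounds it in one of the five IEEE~754 modes~\cite{IEEE}: up, down, toward
zero, to nearest with ties away from zero, or to nearest with \emph{ties to
even}. In the last mode, which is the default, the midpoint of two consecutive
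elements at distance $u$ goes to the one that is an even multiple of $u$. Every
sum and product is rounded by $\rd$, so overflow saturates as
in~\cite{AHKL,KL}. We write $s\oplus x=\rd(s+x)$. We often use that $\rd$ is
monotone and fixes $\K$. In particular, $s\oplus x$ has the sign of $s+x$ for
$s,x\in\K$.

As in~\cite{SST}, we fix a \emph{family} $(\K_n)_{n\ge n_0}$ of formats, where
the elements of $\K_n$ are encoded on $n$ bits. A family has one rounding mode,
and its parameters are computable in time polynomial in $n$. We consider four
kinds of families.
\begin{itemize}
\item \emph{Constant}: all $\K_n$ are the same format.
\item \emph{Fixed-point}: all $\K_n$ are fixed-point formats.
\item \emph{Narrow}: floating-point formats with
$n^{\varepsilon}\le p<e\le n^{1/\varepsilon}$.
\item \emph{Wide}: floating-point formats with $n^{\varepsilon}\le p$ and
$2^{n^{\varepsilon}}\le e$.
\end{itemize}
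The inequalities are required for some $\varepsilon>0$ and all large $n$. The
IEEE binary interchange formats have $4\log_2n+O(1)$ exponent bits, so their
parameters give a narrow family.

\paragraph{Graphs and Sums}
Graphs are finite and directed, and each node $v$ has a label $\ell(v)\in\K^m$.
The \emph{listed sum} of $x_1,\dots,x_k\in\K$ is
$(\cdots((0\oplus x_1)\oplus x_2)\cdots)\oplus x_k$. Their \emph{sorted sum} is
the listed sum of their nondecreasing rearrangement. Vectors are summed
coordinate by coordinate. Under listed summation, every node of a graph comes
with its own enumeration of its successors.

\paragraph{Graph Neural Networks}
In a feedforward network (FNN), each neuron evaluates an affine function of the
previous layer in $\K$, in some fixed order. Hidden neurons then apply an
activation function $\alpha$, and output neurons do not. A GNN $N$ with $L$
layers consists of FNNs $\comb_1,\dots,\comb_L$ and an output FNN. It computes
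$\bs x^0_v=\ell(v)$ and $\bs x^i_v=\comb_i(\bs x^{i-1}_v,\bs a^{i-1}_v)$, where
$\bs a^{i-1}_v$ is the listed or sorted sum of the vectors $\bs x^{i-1}_w$ over
the successors $w$ of $v$. The output FNN maps $\bs x^L_v$ to $N(G,v)$.

We write $\relu(x)=\max(0,x)$, and truncated ReLU is $\min(1,\relu(x))$. The
bracket $[P]$ is $1$ if $P$ holds and $0$ otherwise.

\section{The Verification Problem}

\begin{definition}[\cite{SST}]
An instance of LVP consists of $n$ in unary, a GNN $N$ over $\K_n$, two systems
$\Lin$ and $\Lout$ of linear inequalities evaluated in $\K_n$, and a bound
$\delta$ that is written in binary or is $+\infty$. A \emph{counterexample} is a
graph $G$ of out-degree at most $\delta$ with a node $v$ such that $\ell(v)$
satisfies $\Lin$ and $N(G,v)$ violates $\Lout$. The question is whether the
instance is \emph{valid}, meaning that it has no counterexample.
\end{definition}

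\begin{theorem}\label{th:main}
For each family, LVP for GNNs with at most $L$ layers is complete for the
following class.
\begin{center}\upshape\small
\begin{tabular}{lllll}
\toprule
Summation & Family & $L=1$ & fixed $L\ge2$ & $L$ unbounded\\
\midrule
listed & any of the four kinds & coNP & PSPACE & PSPACE \cite{SST}\\
sorted & constant or fixed-point & coNP & coNP & PSPACE\\
sorted & narrow, not ties to even & coNP & coNP & PSPACE\\
sorted & narrow, ties to even & coNP & coNEXPTIME & coNEXPTIME\\
sorted & wide & coNP & coNEXPTIME & coNEXPTIME\\
\bottomrule
\end{tabular}
\end{center}
The upper bounds hold for every activation function computable in time
polynomial in $n$. The lower bounds hold for ReLU, with $\Lin$ empty and
$\delta=+\infty$.
\end{theorem}

For the PSPACE and coNEXPTIME upper bounds, our proofs only need $\alpha$ to be
computable in polynomial space, as in~\cite{SST}.

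\section{Upper Bounds}

Fix an instance, write $\K=\K_n$, and let $D$ be the total dimension of
$\bs x^0,\dots,\bs x^L$. The \emph{$i$-type} of a node $v$ is
$(\bs x^0_v,\dots,\bs x^i_v)$. For $i\ge1$, it is determined by $\ell(v)$ and
the sum of the $(i-1)$-types of the successors of $v$. A type is
\emph{realizable} if it occurs in a graph of out-degree at most $\delta$.

Every $0$-type is realizable. The realizable $i$-types are exactly those
obtained from a label and a list of at most $\delta$ realizable $(i-1)$-types.
Indeed, we can attach a new root to disjoint copies of graphs realizing the
members of the list, and this changes no state in the copies. Whether $(G,v)$ is
a counterexample can be read off the $L$-type of $v$.

\subsection{General Bounds}

The first lemma is a quantitative form of~\cite[Proposition~2.3]{AHKL}.

\begin{lemma}\label{lem:cap}
Every multiset over $\K^D$ has a submultiset of size at most $2^{n(D+1)}$ with
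the same sorted sum.
\end{lemma}

\begin{proof}
Keep at most $2^n$ copies of each vector. In each coordinate, the multiplicity
of a number $x$ is either unchanged or still at least $2^n$. Repeatedly adding
$x$ moves the accumulator in one direction only, so the accumulator is
stationary after $|\K|\le2^n$ additions.
\end{proof}

\begin{theorem}\label{th:upper}
LVP is in PSPACE for listed summation and in coNEXPTIME for sorted summation.
With one layer, it is in coNP in both cases.
\end{theorem}

\begin{proof}
For listed summation we recall the algorithm of~\cite{SST}. To generate a
realizable $i$-type, guess a label and generate $(i-1)$-types recursively, one
after another. Keep only their running sum and, if $\delta$ is finite, their
number. This takes nondeterministic polynomial space, and Savitch's
theorem~\cite{Savitch} applies.

For sorted summation, Lemma~\ref{lem:cap} and induction on $i$ show that every
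realizable $i$-type occurs at the root of a tree of depth at most $i$ and
out-degree at most $\min(\delta,2^{n(D+1)})$. Hence a counterexample can be
guessed and checked in exponential time.

With one layer, the successors of $v$ can be replaced by a single successor
labelled by their sum. So counterexamples with at most two nodes suffice.
\end{proof}

\subsection{Tame Families}\label{sec:tame}

To stay in polynomial space under sorted summation, we show that a node needs
only polynomially many \emph{distinct} types among its successors. This works
when the effect of adding a number depends only on the rough position of the
accumulator.

\begin{definition}
An interval $C$ of $\K$ is \emph{regular} if it is a singleton, or if there is a
function $g_C:\K\to\mathbb{Q}$ such that:
\begin{enumerate}
\item $g_C(x)\ge0$ for $x\ge0$, and $g_C(x)\le0$ for $x<0$;
\item for $s\in C$ and $x\in\K$, if $s\oplus x\in C$ or
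$\min C\le s+g_C(x)\le\max C$, then $s\oplus x=s+g_C(x)$.
\end{enumerate}
A family is \emph{tame} if $\log(\Omega/\eta)$ is polynomially bounded in $n$,
and the endpoints of a partition of $\K_n$ into regular intervals can be
computed in time polynomial in $n$.
\end{definition}

\begin{lemma}\label{lem:tame}
Constant families, fixed-point families, and narrow families whose mode is not
ties to even are tame.
\end{lemma}

\begin{proof}
The bound on $\log(\Omega/\eta)$ is clear. For a constant family, use
singletons. For a fixed-point format, use $\{-\Omega\}$, $\{\Omega\}$, and the
remaining interval with $g_C(x)=x$.

For a narrow family, use singletons for the $O(e)$ breakpoints $0$, $\pm\Omega$
and $\pm2^j$ with $1-e\le j\le e$. Also use the sets $C=\K\cap(a,b)$, when
nonempty, for consecutive breakpoints $a<b$. The elements of $\K$ in $[a,b]$ are
the multiples of some $u$ in that interval. On $(a,b)$ we have
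$\rd(t)=u\rho(t/u)$, where $\rho(t)$ is one of
\[
\lfloor t\rfloor,\qquad\lceil t\rceil,\qquad
\lfloor t+\tfrac12\rfloor,\qquad\lceil t-\tfrac12\rceil .
\]
Each of these functions is monotone, fixes $0$, and commutes with adding an
integer. (The last property fails for ties to even.) Put $g_C(x)=u\rho(x/u)$.
Condition~1 holds, and $s+g_C(x)=u\rho((s+x)/u)$ for $s\in C$. The maps $\rd$
and $t\mapsto u\rho(t/u)$ are both monotone and both fix $a$ and $b$. If either
sends $s+x$ into $(a,b)$, then $s+x\in(a,b)$, where the two maps agree. This
gives Condition~2.
\end{proof}

In the rest of this section the family is tame, $Z$ is the number of intervals
in the partition, and $B=2\Omega/\eta$.

\begin{lemma}\label{lem:sketch}
For every multiset $X$ over $\K$ there is a map $f:\K\to(\Z\cap[-B,B])^{4Z}$
with the following property. If a multiset $Y$ uses only numbers that occur in
$X$, and $\sum_{y\in Y}f(y)=\sum_{x\in X}f(x)$ over the integers, then $X$ and
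$Y$ have the same sorted sum.
\end{lemma}

\begin{proof}
During the sorted summation of $X$, the accumulator is first nonincreasing and
then nondecreasing. So it changes interval at most $2(Z-1)$ times. Call a number
\emph{critical} if such a change happens when one of its copies is added.

Cut the increasing sequence of distinct numbers of $X$ into blocks. Each
critical number is a block by itself. The other blocks are the maximal runs of
noncritical numbers that are all negative or all nonnegative. There are at most
$4Z$ blocks. While a noncritical block is added, the accumulator stays in one
interval $C$.

The map $f$ has one coordinate per block, which vanishes outside that block.
Unused coordinates are $0$. On a critical block the coordinate is $1$. On a
noncritical block it is $0$ if $C$ is a singleton, and $g_C(x)/\eta$ otherwise.
In the last case $g_C(x)$ is a difference of two elements of $\K$ by
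Condition~2, so the coordinate is an integer in $[-B,B]$.

We show by induction that the accumulators for $X$ and $Y$ agree after each
block. A critical number has the same multiplicity in $X$ and $Y$. If a
noncritical block has $C=\{s\}$, then $s\oplus x=s$ for all its members $x$, and
neither accumulator moves. In the remaining case, the accumulator for $X$ goes
from some $s\in C$ to some $s'\in C$, and $s'-s$ is the total of $g_C$ over the
members of $X$ in the block. The total for $Y$ is the same, and by Condition~1
no two of its terms have opposite signs. So its partial sums, added to $s$, all
lie between $s$ and $s'$. By Condition~2 these are the successive accumulators
for $Y$, and the last one is $s'$.
\end{proof}

The next proof uses the exchange argument of Eisenbrand and Shmonin~\cite{ES}.

\begin{lemma}\label{lem:support}
There is a bound $q$, polynomial in $n$ and $D$, such that for every multiset
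$X$ over $\K^D$ there is a multiset with the same size and the same sorted sum
that uses at most $q$ distinct vectors, all of which occur in $X$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:sketch} to each coordinate of $X$ to get $f_1,\dots,f_D$.
Put $F(\bs x)=(1,f_1(x_1),\dots,f_D(x_D))\in\Z^d$, where $d=1+4ZD$. Consider the
multisets that use only vectors of $X$ and have the same total of $F$ as $X$.
They all have the size and the sorted sum of $X$. Choose one whose support has
the least size $k$.

Suppose that $2^k>(2kB+1)^d$. Then two different subsets $U,U'$ of the support
have the same total of $F$. After removing their intersection they are disjoint,
and both are nonempty because of the first coordinate of $F$. Let $\mu$ be the
least multiplicity in $U$. Subtract $\mu$ from each multiplicity in $U$, and add
$\mu$ to each multiplicity in $U'$. This preserves the total of $F$ and shrinks
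the support, a contradiction. Hence $2^k\le(2kB+1)^d$, which gives
$k=O(d\log(dB))$.
\end{proof}

\begin{theorem}\label{th:tame}
For a tame family and sorted summation, LVP is in PSPACE. It is in coNP when the
number of layers is fixed.
\end{theorem}

\begin{proof}
We first show that sorted sums can be computed in polynomial time from
multiplicities written in binary. It suffices to add $\mu$ copies of $x$ to an
accumulator $s$ in an interval $C$. If $s\oplus x=s$, we are done. If
$s\oplus x\notin C$, we perform this one addition. Otherwise
$g_C(x)=(s\oplus x)-s$, and each further copy adds this same amount as long as
the result lies between $\min C$ and $\max C$. One division tells us how many of
these steps to take, and we take them at once. The next addition, if there is
one, leaves $C$. The accumulator moves in one direction, so there are $O(Z)$
rounds.

To generate an $i$-type with $i\ge1$, guess a label and recursively generate at
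most $q$ many $(i-1)$-types. Guess multiplicities for them, with total at most
$\min(\delta,2^{n(D+1)})$, and compute the resulting type. Every generated type
is realizable. By Lemmas~\ref{lem:cap} and~\ref{lem:support}, applied in this
order, every realizable type can be generated. So we can search for a
counterexample nondeterministically in polynomial space, and in time $(q+1)^L$
times a polynomial.
\end{proof}

\section{Lower Bounds}

\subsection{Circuits and Target Sums}

Labels are arbitrary vectors over $\K$, so a network must first turn them into
well-formed data.

\begin{lemma}\label{lem:circuit}
Let $\alpha$ be ReLU or truncated ReLU. From $n$ and a Boolean circuit $\Gamma$,
one can construct in polynomial time an FNN over $\K_n$ whose last hidden layer
computes $\Gamma([x_1>0],\dots,[x_m>0])$ on every input $\bs x\in\K_n^m$.
\end{lemma}

\begin{proof}
For an input $x$, put $y_0=\alpha(x)$ and $y_{i+1}=\alpha(\rd(\Omega y_i))$. If
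$x\le0$, then $y_n=0$. Otherwise $y_0\ge\eta$. Until the value reaches $1$, each
step multiplies it by at least $2$ in a fixed-point format and by at least $2^e$
in a floating-point format. Afterwards it stays at least $1$. Since
$1/\eta\le2^n$ in the first case and $1/\eta\le2^{en}$ in the second, we get
$y_n\ge1$. Thus $\alpha(1-y_n)=[x\le0]$. On bits, $\alpha(1-a)$ and
$\alpha(1-a-b)$ compute NOT and NOR exactly, and $\alpha(a)$ copies a bit to the
next layer.
\end{proof}

This gives the two basic bounds. The second is the argument of~\cite{SST}, which
uses the translation of~\cite{Barcelo}.

\begin{lemma}\label{lem:basic}
For every family and both summations, LVP is coNP-hard with one layer and
PSPACE-hard with unboundedly many layers.
\end{lemma}

\begin{proof}
A circuit is unsatisfiable iff its FNN always satisfies $y\le0$, which proves
the first claim. For the second, satisfiability in the modal logic K is
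PSPACE-complete~\cite{Ladner}, and finite models suffice. A sum of bits is
positive iff one of them is $1$. So by Lemma~\ref{lem:circuit}, a first layer
can turn labels into bits, and each further layer can evaluate one more
subformula. The formula is unsatisfiable iff its truth value $y$ always
satisfies $y\le0$.
\end{proof}

Let $g:\K^m\to\K^d$ be an FNN. We call the values of $g$ \emph{messages}. A
\emph{target} $\bs t\in\K^d$ is \emph{attained} if it is the sum of a finite
list of messages, under the summation considered.

\begin{lemma}\label{lem:target}
Let $\alpha$ be ReLU or truncated ReLU. From $g$ and $\bs t$, one can construct
in polynomial time a two-layer LVP instance that is valid iff $\bs t$ is not
attained. Its architecture depends only on that of $g$.
\end{lemma}

\begin{proof}
Let $\comb_1(\bs x,\bs a)=g(\bs x)$ and
$\comb_2(\bs x,\bs a)=\sum_j\bigl(\alpha(a_j-t_j)+\alpha(t_j-a_j)\bigr)$, and
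let the output FNN be the identity. Rounded addition preserves signs, so the
output $y$ is $0$ if $\bs a=\bs t$ and at least $\eta$ otherwise. Take $\Lin$
empty, $\Lout:=(y\ge\eta)$ and $\delta=+\infty$. The successors of $v$ in a
counterexample $(G,v)$ give a list that attains $\bs t$. Conversely, such a list
gives a counterexample in the shape of a star.
\end{proof}

\subsection{Listed Summation}\label{sec:listed}

We store a machine configuration in Boolean registers, as in the classical
hardness proof for $1$-safe Petri nets~\cite{CEP}. A sum cannot refuse an illegal
move. We therefore represent each register by two accumulators that differ
slightly. An illegal move makes both saturate, and their difference is then lost
for good.

\begin{theorem}\label{th:listed}
For every fixed format and listed summation, LVP is PSPACE-hard with two layers,
both for ReLU and for truncated ReLU.
\end{theorem}

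\begin{proof}
The following standard problem is PSPACE-complete: given a circuit
$F:\{0,1\}^k\to\{0,1\}^k$ with $F(1^k)=1^k$, decide whether iterating $F$ from
$0^k$ reaches $1^k$. (Take the successor function of a polynomial-space machine,
encode the initial configuration by $0^k$, and send accepting configurations to
$1^k$.) Since PSPACE is closed under complement, Lemma~\ref{lem:target} shows
that it suffices to reduce this problem to attaining a target.

Let $u$ be the distance between the two largest elements of $\K$. Then $\Omega$
is a multiple of $u$, we have $\Omega\ge2u$, and all multiples of $u$ in
$[-\Omega,\Omega]$ belong to $\K$. On these numbers, $\oplus$ is exact addition
followed by clamping.

\paragraph{Construction}
The registers are the triples in $\{0,1\}\times\{1,\dots,k\}\times\{0,1\}$. For
a phase $\pi\in\{0,1\}$ and $c\in\{0,1\}^k$, let
$R(\pi,c)=\{(\pi,i,c_i):1\le i\le k\}$. Each register $r$ has two coordinates
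$z_r,z'_r$. A message \emph{fills} $r$ if it is $\Omega$ on both, and
\emph{empties} $r$ if it is $-\Omega$ on both. There are also three counters and
an order coordinate. The messages are as follows, with all other entries equal
to $0$.
\begin{itemize}
\item \emph{Split} is $u$ on the first counter, $\Omega$ on the order
coordinate, and $-u$ on every $z'_r$.
\item \emph{Mark} is $u$ on the second counter and $\Omega$ on the order
coordinate.
\item \emph{Load} is $u$ on the third counter and $-\Omega$ on the order
coordinate. It fills $R(0,0^k)$.
\item \emph{Step}$(\pi,c)$ empties $R(\pi,c)$ and fills $R(1-\pi,F(c))$.
\end{itemize}
A circuit can decode $k+3$ bits into the name of a message and indicate, for
each coordinate, which of $\pm u,\pm\Omega$ it carries, if any.
Lemma~\ref{lem:circuit} and an output layer with these four weights give an FNN
whose values are exactly these messages.

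The target is $u$ on the counters and $0$ on the order coordinate. On
$(z_r,z'_r)$ it is $(\Omega,\Omega-u)$ if $r\in R(0,1^k)$, and $(0,-u)$
otherwise.

\paragraph{Correctness}
Suppose that the iteration reaches $1^k$. As $F(1^k)=1^k$, it does so after an
even number of steps. The list Split, Mark, Load, followed by these steps with
phases $0,1,0,\dots$, attains the target.

Conversely, consider a list that attains the target. By the counters, each of
Split, Mark and Load occurs exactly once. The order coordinate ends at $0$ if
Load is the last of the three, and at $\Omega$ otherwise. So Load is the last.

Before Split we have $z_r=z'_r$, and directly after it $0\le z_r-z'_r\le u$. All
later messages add the same number to both coordinates. Clamping is monotone and
does not increase distances, so the difference never grows. It is $u$ at the
end, and therefore it is $u$ at all times after Split.

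From then on, call $r$ \emph{full} if $z_r>0$, or equivalently $z'_r\ge0$.
Filling a full register would send both coordinates to $\Omega$. Emptying a
register that is not full would send both to $-\Omega$. So neither happens.
Filling a register that is not full makes it full, because
$z_r=z'_r+u>-\Omega$. Emptying a full register makes it not full.

It follows that after Split, each Step preserves the number of full registers,
and Load increases it by $k$. This number is $k$ at the end. Hence, directly
after Load, the full registers are exactly those of $R(0,0^k)$. Only Steps
follow. When the full registers are those of $R(\pi,c)$, the only possible Step
is Step$(\pi,c)$, and it leads to $R(1-\pi,F(c))$. The list ends in $R(0,1^k)$,
so the iteration reaches $1^k$.
\end{proof}

\begin{remark}
If $F$ is a binary counter that stops at $1^k$, every counterexample needs at
least $2^k$ successors, although the format is fixed. The out-degree bound
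$2^n|\varphi|$ used in the appendix of~\cite{SST}, where $\varphi$ is a
polynomial-size formula describing the instance, is thus too small. PSPACE
membership for listed summation is not affected, since the proof of
Theorem~\ref{th:upper} needs no such bound.
\end{remark}

\subsection{From Tilings to Permutations}

We use the following result of Gottesman and Irani~\cite[Theorem~2.2]{GI}. There
are a fixed finite set $T$ of tiles, relations $T_{\mathrm h},T_{\mathrm
v}\subseteq T^2$ and a tile $t_*$ for which this problem is NEXPTIME-complete:
given $W$ in binary, decide whether the $W\times W$ grid can be tiled so that
horizontally adjacent pairs are in $T_{\mathrm h}$, vertically adjacent pairs
are in $T_{\mathrm v}$, and all four corners carry $t_*$.

Assume $W\ge2$ and $T=\{0,\dots,|T|-1\}$, and put $M=W^2$. A position
$w=(i,j)\in\{0,\dots,W-1\}^2$ has the \emph{key} $\langle w\rangle=1+i+Wj$, so
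the keys are $1,\dots,M$. Define three permutations of the positions by
\[
\nu_0(i,j)=(i,j),\qquad
\nu_1(i,j)=((i+1)\bmod W,\ j),\qquad
\nu_2(i,j)=(i,\ (j+1)\bmod W).
\]
A \emph{cell} is a pair $(w,t)$ of a position and a tile. A \emph{claim} is a
tuple $(w,t_0,t_1,t_2)$ of a position $w=(i,j)$ and three tiles, such that
$(t_0,t_1)\in T_{\mathrm h}$ if $i<W-1$, $(t_0,t_2)\in T_{\mathrm v}$ if
$j<W-1$, and $t_0=t_*$ if $w$ is a corner.

There are $2+3|T|$ \emph{tracks}. A cell or claim \emph{emits} at most one key
on each track.
\begin{itemize}
\item On the first track, each cell emits the key of its position.
\item On the second track, each claim emits the key of its position.
\item On track $(d,t)$, where $d\in\{0,1,2\}$ and $t\in T$, a cell $(w,t')$
emits $\langle w\rangle$ if $t'=t$, and a claim $(w,t_0,t_1,t_2)$ emits
$\langle\nu_d(w)\rangle$ if $t_d\ne t$.
\end{itemize}
A multiset of cells and claims is \emph{perfect} if on each track every key is
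emitted exactly once.

\begin{lemma}\label{lem:perfect}
The grid has a tiling iff there is a perfect multiset.
\end{lemma}

\begin{proof}
The conditions on the first two tracks say that each position $w$ has exactly
one cell, say $(w,\tau(w))$, and exactly one claim $(w,t_0,t_1,t_2)$. Suppose
they hold. On track $(d,t)$, the key $\langle\nu_d(w)\rangle$ is then emitted
$[\tau(\nu_d(w))=t]+[t_d\ne t]$ times. This number is $1$ for all $t$ iff
$t_d=\tau(\nu_d(w))$. So a perfect multiset exists iff there is a map $\tau$
such that $(w,\tau(w),\tau(\nu_1(w)),\tau(\nu_2(w)))$ is a claim for every $w$.
This says that $\tau$ is a tiling.
\end{proof}

It remains to test, with a few sorted sums, that exponentially many keys form a
permutation.

\subsection{Ties to Even}\label{sec:even}

The next lemma generalizes Example~\ref{ex:intro}, which is the case $M=3$ and
$p=8$.

\begin{lemma}\label{lem:even}
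Consider a floating-point format with ties to even, $e>p$ and
$4M(M+3)\le2^p$. Let $a_1,\dots,a_M$ and $b_1,\dots,b_M$ be two sequences of
keys, each with exact sum $M(M+1)/2$. Let $S$ be the sorted sum of $2^{p-1}$
copies of $2$, the numbers $4a_i+2$, and the numbers $4b_i+5$. Then
$S=2^p+4M(M+3)$ iff both sequences are permutations of $1,\dots,M$.
\end{lemma}

\begin{proof}
We may assume that both sequences are nondecreasing. The copies of $2$ come
first and add up exactly to $2^p$. The other summands have exact total
$4M(M+3)-M$.

The elements of $\K$ in $[2^p,2^{p+1}]$ are the even integers, and an odd
integer in this range is rounded to the adjacent multiple of $4$. So adding
$4a_i+2$ is exact, and adding $4b_i+5$ causes an error of $\pm1$. By induction,
the computation stays in $[2^p,2^p+4M(M+3)]\subseteq[2^p,2^{p+1}]$. Thus $S$ has
the stated value iff all $M$ errors are $+1$.

Now follow the accumulator modulo $4$, starting from $2^p\equiv0$. An even
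summand $4a_i+2$ switches it between $0$ and $2$. An odd summand $4b_i+5$ causes
the error $+1$ if the residue is $2$, and the error $-1$ if it is $0$. In both
cases it resets the residue to $0$. Hence all errors are $+1$ iff each odd
summand is directly preceded by a maximal run of summands $4a_i+2$ of odd
length. There are $M$ summands of each kind, so this holds iff
\[
4a_1+2<4b_1+5<4a_2+2<4b_2+5<\dots<4a_M+2<4b_M+5 .
\]
This chain is equivalent to $a_1\le b_1<a_2\le b_2<\dots<a_M\le b_M$. For keys
in $\{1,\dots,M\}$, it holds iff $a_i=b_i=i$ for all $i$.
\end{proof}

We also use a simple \emph{counting fact}. If $e\ge p$ and $c<2^p$, then the
sorted sum of nonnegative integers from $\K$ is $c$ iff their exact sum is $c$.
Indeed, the computation is exact while the partial sum is at most $2^p$, and
afterwards the accumulator stays at least $2^p$.

\begin{theorem}\label{th:even}
For every narrow or wide family with ties to even, and sorted summation, LVP is
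coNEXPTIME-hard. This holds for one fixed two-layer ReLU architecture, in which
only the weights and biases depend on the instance.
\end{theorem}

\begin{proof}
Given $W$, choose $n$ such that $e>p$ and $2^p\ge cM^2$, for a sufficiently
large constant $c$ that depends only on $T$. Since $p\ge n^\varepsilon$, we can
take $n$ polynomial in $\log W$.

\paragraph{Messages}
Each message comes from a cell, a claim, a \emph{probe} that carries a key $b$,
or a \emph{pad}. We also allow the zero message. The table gives the messages
and the target. Its last three rows are repeated for each track. In these rows,
$a$ is the key that the cell or claim emits on the track, and its three entries
are $0$ if it emits none.
\begin{center}
\begin{tabular}{lcccc}
\toprule
Coordinate & Cell or claim & Probe & Pad & Target\\
\midrule
number of pads & $0$ & $0$ & $1$ & $2^{p-1}$\\
number of probes & $0$ & $1$ & $0$ & $M$\\
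sum of probe keys & $0$ & $b$ & $0$ & $M(M+1)/2$\\
\midrule
number of keys & $1$ & $0$ & $0$ & $M$\\
sum of keys & $a$ & $0$ & $0$ & $M(M+1)/2$\\
test & $4a+2$ & $4b+5$ & $2$ & $2^p+4M(M+3)$\\
\bottomrule
\end{tabular}
\end{center}
Suppose that the target is attained. By the counting fact, all coordinates other
than the tests have the stated exact sums. Zero summands have no effect, so
Lemma~\ref{lem:even} applies to each track and shows that the cells and claims
form a perfect multiset. Conversely, a perfect multiset, one probe for each key
and $2^{p-1}$ pads attain the target. By Lemma~\ref{lem:perfect}, the target is
attained iff the grid has a tiling.

\paragraph{The network}
By Lemma~\ref{lem:target}, it remains to build an FNN of fixed architecture
whose nonzero values are exactly these messages. All its hidden values are
nonnegative, so ReLU copies them from layer to layer.

For an integer $0\le A\le2^{p-1}$ and an input $x\in\K$, consider the four
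neurons
\[
y_1=\relu(x),\quad y_2=\relu(A-y_1),\quad
y_3=\relu(y_2+2^{p-1}),\quad y_4=\relu(y_3-2^{p-1}).
\]
The last two are the usual floating-point device for rounding to an integer. We
have $0\le y_2\le A$, and all elements of $\K$ from $2^{p-1}$ upwards are
integers. So $y_4\in\{0,\dots,A\}$. Each value $z$ in this set is obtained from
the input $x=A-z$.

In this way we decode six inputs into $\kappa\in\{0,1,2,3\}$, a position
$w=(i,j)$ and tiles $t_0,t_1,t_2$. According to $\kappa$, the network outputs
the message of the cell $(w,t_0)$, the claim $(w,t_0,t_1,t_2)$, the probe with
key $\langle w\rangle$, or a pad. In the second case it outputs zero if the
tuple is not a claim.

As $T$ is fixed, this is a fixed composition of integer affine maps, Boolean
gates, and the operations
\[
[x=z]=\relu\bigl(1-\relu(x-z)-\relu(z-x)\bigr),\qquad
\beta x=\relu\bigl(x-(4M+5)(1-\beta)\bigr).
\]
Here $x$ and $z$ are integers, and in the second identity $\beta$ is a bit and
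$0\le x\le4M+5$. For instance, $(i+1)\bmod W=i+1-W[i=W-1]$. All weights,
products and partial sums in this part of the network are integers of absolute
value $O(M)$. By the choice of $p$, they are computed exactly in any order.
\end{proof}

All messages in this proof are nonnegative. So the hardness result also holds
when numbers are sorted by increasing magnitude, and when output neurons apply
ReLU as well.

\subsection{Wide Exponents}\label{sec:wide}

For the other four modes, we store the keys in the exponent. On positive numbers
these modes correspond to $\rho(t)=\lfloor t\rfloor$, $\lceil t\rceil$ or
$\lfloor t+\frac12\rfloor$. Let $\lambda$ be the least power of two with
$\lambda\ge2(M+1)$, so that $\lambda\ge8$. Assume that
\begin{equation}\label{eq:wide}
8\lambda\le2^p\qquad\text{and}\qquad2^p\lambda^M\le2^e .
\end{equation}
Then $\rd(t\lambda^a)=\rho(t)\lambda^a$ for all real $t\in[2^{p-1},2^p]$ and all
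integers $0\le a\le M$.

Let $\theta$ be $\lambda-1$, $0$ or $\lambda/2-1$ for the three choices of
$\rho$, respectively. Put
\[
\sigma=3\cdot2^{p-2}+\theta,\qquad\gamma=\sigma-\rho(\sigma/\lambda).
\]
Since $\lambda$ divides $2^{p-2}$, we have
$\rho((\sigma+1)/\lambda)=\rho(\sigma/\lambda)+1$. Moreover
$\sigma+1\le7\cdot2^{p-3}$ and $(\sigma+1)/\lambda\le2^{p-3}$. So for
$s\in\{\sigma,\sigma+1\}$ we get $2^{p-1}\le\gamma\le\gamma+s/\lambda\le2^p$ and
$\rho(\gamma+s/\lambda)=s$. This gives
\begin{equation}\label{eq:fix}
s\lambda^{a-1}\oplus\gamma\lambda^a=s\lambda^a
\qquad\text{for } s\in\{\sigma,\sigma+1\}\text{ and }1\le a\le M .
\end{equation}

\begin{lemma}\label{lem:wide}
Let $a_1,\dots,a_M$ be keys, and let $S_s$ be the sorted sum of
$s,\gamma\lambda^{a_1},\dots,\gamma\lambda^{a_M}$. The keys form a permutation
of $1,\dots,M$ iff $S_s=s\lambda^M$ for both $s\in\{\sigma,\sigma+1\}$.
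\end{lemma}

\begin{proof}
The summand $s$ comes first, as $s<\gamma\lambda$. For a permutation, the two
equalities follow from~\eqref{eq:fix}. Otherwise, let $a$ be the largest element
of $\{1,\dots,M\}$ that does not occur exactly once.

Suppose that $a$ occurs at least twice. After its copies, the accumulator is at
least $\rd(2\gamma\lambda^a)\ge2^p\lambda^a\ge(\sigma+1)\lambda^a$. Every larger
key occurs once, so monotonicity and~\eqref{eq:fix} give
$S_\sigma\ge(\sigma+1)\lambda^M$.

Suppose that $a$ does not occur. At most $M+1$ summands are smaller than
$\gamma\lambda^a$, and each of them is at most $2^p\lambda^{a-1}$. The numbers
$j2^p\lambda^{a-1}$ with $0\le j\le M+1$ belong to $\K$. By monotonicity, the
accumulator after these summands is at most
$(M+1)2^p\lambda^{a-1}\le2^{p-1}\lambda^a\le\sigma\lambda^a$. Monotonicity
and~\eqref{eq:fix} now give $S_{\sigma+1}\le\sigma\lambda^M$.
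\end{proof}

\begin{theorem}\label{th:wide}
For every wide family and sorted summation, LVP is coNEXPTIME-hard with two
layers and ReLU.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:even}, we may assume that the mode is not ties to even. Since
$p\ge n^\varepsilon$ and $e\ge2^{n^\varepsilon}$, some $n$ polynomial in
$\log W$ satisfies~\eqref{eq:wide}.

Messages come from cells, claims and \emph{seeds}. One coordinate counts the
seeds and has target $1$. Each track has a coordinate that counts the emitted
keys and has target $M$. Each track also has a test coordinate for each
$s\in\{\sigma,\sigma+1\}$, with target $s\lambda^M$. On this coordinate a seed
sends $s$, a cell or claim that emits $a$ sends $\gamma\lambda^a$, and the
others send $0$. By the counting fact and Lemmas~\ref{lem:wide}
and~\ref{lem:perfect}, the target is attained iff the grid has a tiling.

To build the FNN, use Lemma~\ref{lem:circuit} for a circuit that decodes its
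input into a cell, a claim or a seed, and treats malformed inputs as seeds. The
circuit outputs a seed bit. For each track it also outputs an emission bit
$\beta$, the bits $\beta_i$ of the emitted key $a$, and their complements
$\bar\beta_i$. Start with $x=\gamma\beta$. For each $i$ with $2^i\le M$, replace
$x$ by
\[
\lambda^{2^i}\relu(x-\Omega\bar\beta_i)+\relu(x-\Omega\beta_i).
\]
One of the two ReLU terms equals $x$ and the other equals $0$. So this step
multiplies $x$ by $\lambda^{2^i\beta_i}$, without rounding by~\eqref{eq:wide}.
At the end, $x$ is $\gamma\lambda^a$ if a key is emitted and $0$ otherwise. The
test coordinate is $x$ plus $s$ times the seed bit, and at most one of these two
terms is nonzero. The network has polynomially many weights, each on $n$ bits.
We conclude by Lemma~\ref{lem:target}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The upper bounds follow from Theorem~\ref{th:upper}, Lemma~\ref{lem:tame} and
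Theorem~\ref{th:tame}. The lower bounds follow from Lemma~\ref{lem:basic} and
Theorems~\ref{th:listed}, \ref{th:even} and~\ref{th:wide}.
\end{proof}

Since $\mathrm{NP}\ne\mathrm{NEXPTIME}$~\cite{SFM}, one of the resulting
separations is unconditional.

\begin{corollary}
Fix the formats of a narrow family, sorted summation and ReLU. Two-layer LVP
with ties to even has no polynomial-time many-one reduction to two-layer LVP
with any other IEEE rounding mode. It is not in PSPACE unless
$\mathrm{PSPACE}=\mathrm{NEXPTIME}$.
\end{corollary}

\section{Related Work}

The closest work is~\cite{SST}. Besides PSPACE-completeness, it observes that
LVP is in coNP when the number of layers is fixed and $\delta$ is written in
unary. Theorem~\ref{th:main} shows in which of our cases this survives without
the restriction on $\delta$. Chernobrovkin, S\"alzer, Schwarzentruber and
Troquard~\cite{CSST} obtain coNEXPTIME-hardness from a tiling problem, also with
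a growing bit width. Their reduction uses global readout, whereas ours takes
place among the successors of a single node.

Our conventions for floating-point GNNs, namely sorted summation, saturation and
ties to even, are those of Ahvonen, Heiman, Kuusisto and Lutz~\cite{AHKL}, who
study expressive power. Alsmann, Lange and S\"alzer~\cite{ALS} study the
verification of quantized feedforward networks, which have no aggregation.

In exact arithmetic, Benedikt, Lu and Tan~\cite[Theorem~5.1]{BLT} show that
satisfiability of local GNNs with truncated ReLU is PSPACE-complete, and
NP-complete for a fixed number of layers. Tame families under sorted summation
follow the same pattern. The other cases of Theorem~\ref{th:main} do not.
Sparse integer solutions~\cite{ES} are an established tool for logics with
counting~\cite{KR}, and Lemma~\ref{lem:sketch} is what makes them available for
rounded sums. S\"alzer~\cite{S26} proves NEXPTIME-hardness of satisfiability for
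local GNNs on graphs of bounded degree. That result relies on rational labels of
unrestricted precision.

\section{Conclusion and Perspectives}

We classified the verification of quantized GNNs by the number of layers, the
order of summation, the exponent range and the rounding mode. Outside the tame
sorted cases, two layers already have the full complexity of the problem. For
permutation-invariant floating-point GNNs with default rounding, this complexity
is coNEXPTIME.

The coNEXPTIME lower bounds need the bit width to be part of the input, since
every single format is tame. All our two-layer lower bounds also use nodes of
exponential degree. For a designer, Theorem~\ref{th:tame} offers another way to
avoid the blow-up: with IEEE-style formats, it is enough to break ties away from
zero. We leave open the complexity for other permutation-invariant summations,
such as pairwise summation of the sorted messages, and for undirected graphs.

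\end{document}
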